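\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[parfill]{parskip}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}

\newcommand{\e}{\mathbb{E}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
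\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bS}{\mathbf{\Sigma}}\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\bL}{\mathbf{\Lambda}}\newcommand{\bGa}{\mathbf{\Gamma}}
\newcommand{\bDe}{\mathbf{\Delta}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cC}{\mathcal{C}}\newcommand{\cR}{\mathcal{R}}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{\Large\textbf{Variance Components for Joint Functional Gaussian Graphical Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint graphical models are used to learn where the networks of several subpopulations differ. We show that this can be done without estimating any of the networks and without assuming that they are sparse. There are $K\ge2$ subpopulations of $n\ge2$ subjects, and each subject contributes $p$ random functions of effective dimension $M\geq1$. Each standardized precision operator has bounded spectrum and is the sum of an arbitrary common part and independent Gaussian deviations, of scale $\theta_{jl}$ on the pair $(j,l)$. We prove an approximate analysis-of-variance identity that eliminates the common part, and we turn it into a linear program for the $\theta_{jl}^2$. Suppose the nonzero scales are comparable to $\theta$ and $\theta^2(n+\log p)/M$ is small. Then all but a small fraction of the varying edges are recovered once $Kn^2\theta^4$ is a large multiple of $\log p$, however many such edges there are. Recovery is exact if these edges have bounded degree, or under an explicit conditioning bound. The sample size is optimal up to constants. Independence of the deviations cannot be dropped: without it, every method needs at least of order $\sqrt p$ subjects.
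\end{abstract}

\section{Introduction}

In an electroencephalography study, each subject yields one curve per electrode, and the conditional dependence among the curves is summarized by a graph. The subjects usually come from several subpopulations, and the scientific interest is in the connections that change from one subpopulation to another. The usual way to find them is to estimate all the graphs and compare the estimates. This requires sparse graphs and many subjects in every subpopulation. The purpose of this paper is to find the changing connections when neither is available.

\citet{ml} write the $(j,l)$-th block of the $k$-th precision matrix as $\theta_{jl}\bGa^{(k)}_{jl}$, where the scalar $\theta_{jl}$ is shared and the matrix $\bGa_{jl}^{(k)}$ belongs to subpopulation $k$. Their penalty on the Frobenius norms of these matrices is the negative logarithm of a prior that makes them independent and spherically symmetric. This suggests treating $\bGa_{jl}^{(k)}$ as a random effect and $\theta_{jl}^2$ as a variance component. We do so with Gaussian effects, and we add an unrestricted mean:
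\begin{align}\label{informal}
\text{precision block $(j,l)$ of subpopulation $k$}\;=\;\text{common block}\;+\;\theta_{jl}\bGa_{jl}^{(k)} .
\end{align}
Our target is $\cS=\{(j,l):\theta_{jl}>0\}$, the set of blocks on which the subpopulations differ. If the common part is block diagonal, the off-diagonal pairs in $\cS$ form the shared graph of \citet{ml}. In general the common part is a nuisance parameter, which may be dense and infinite dimensional.

The functional Gaussian graphical model was introduced by \citet{qiao}, who apply a block graphical lasso to truncated Karhunen--Lo\`eve expansions. \citet{wmp} remove the truncation and prove selection consistency under sparsity and incoherence. The joint estimator of \citet{ml} extends the hierarchical penalty of \citet{guo}. Its guarantee requires each subpopulation to have a sample size that is polynomial in the degree and in the number of principal components.

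For scalar nodes, \citet{danaher} propose convex joint penalties. \citet{ren} construct optimal tests for a shared edge in sparse graphs of degree $d$; when the signs of the edge are unknown, their theory needs $n\gg d^2(K+\log p)^2$. \citet{zzh} also consider random precision matrices. They show that merging the samples recovers the support of a sparse and incoherent common part, provided the heterogeneity has little effect on the average covariance. Their method does not tell which edges vary. The closest work to ours is on direct estimation of the difference of two precision matrices, by \citet{zcl} for vectors and by \citet{zwk} for functions. These methods allow dense graphs, but the sample size they require grows with the total number of changed edges. If every node has even one changed edge, that sample size is polynomial in $p$.

We obtain a sample size that is logarithmic in $p$. The first step is an identity (Theorem~\ref{thm:identity}) that links the matrix $\bV=(\theta_{jl}^2)$ to moments of pairs of subjects. It holds up to a small error for every well-conditioned common part. The second step is the observation that the matrices in this identity consist of squared covariances. A bound on the spectrum therefore bounds their row sums, which is the property that sparsity is normally assumed to provide. The result is a linear program that estimates $\bV$ with root mean square error of order
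\begin{align*}
\Big(\frac1n+\frac{\theta_*^2}{M}\Big)\sqrt{\frac{\log p}{K}}+\frac{\theta_*^3}{\sqrt M}
\end{align*}
per varying edge, where $\theta_*$ bounds the $\theta_{jl}$ and $M\ge\theta_*^2\log p$ is the effective dimension of a node (Theorem~\ref{thm:upper}). When $n\theta_*^2$ is small compared with $M$, the effective sample size is thus $Kn^2$, and this cannot be improved (Theorem~\ref{thm:lower}). Finally, no logarithmic bound is possible if the deviations are fixed rather than independent (Theorem~\ref{thm:fixed}).

Several of our tools are borrowed. The identity is proved by the integration by parts method of \citet{kkp}. It is related to the matrix Dyson equation \citep{aek} and to the equation for squared resolvent entries of band matrices in \citet{ekyy}. Squared norms of cross-covariances go back to \citet{escoufier}, and \citet{lichen} use them to compare two samples. The program is a Dantzig selector \citep{ct} with the two-sided constraint of \citet{zcl}, applied to these squared norms in place of covariances.

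Section~\ref{sec:method} gives the model and the identity. Section~\ref{sec:impl} describes the estimator. Section~\ref{sec:asym} states the upper and lower bounds, and Section~\ref{sec:disc} discusses their limits. All proofs are in the appendix.

\section{Methodology}\label{sec:method}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Hilbert--Schmidt norms. For a $p\times p$ matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_\infty$ is the largest absolute row sum. A number $b>1$ is fixed throughout. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $b$ and may change from line to line.

\subsection{Joint Models with Random Deviations}

Let $\mathbb H_1,\ldots,\mathbb H_p$ be separable Hilbert spaces of finite or infinite dimension. Let $\bL_j$ be an injective positive operator on $\mathbb H_j$ with eigenvalues $\lambda_{jm}$, and let $\bL=\diag(\bL_1,\ldots,\bL_p)$. We represent operators on $\oplus_j\mathbb H_j$ by matrices in the eigenbases of the $\bL_j$, with indices $x=(j,m)$.

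Given the covariance operators $\bS^{(1)},\ldots,\bS^{(K)}$, all subjects are independent, and the $n$ subjects of subpopulation $k$ are centered Gaussian elements $\mathbf g=(g_1,\ldots,g_p)$ with covariance
\begin{align}\label{model}
\bS^{(k)}=\bL^{1/2}\bG^{(k)}\bL^{1/2},\qquad \bG^{(k)}=(\bO_0+\bA^{(k)})^{-1},\qquad \bA^{(k)}_{jl}=\theta_{jl}\,\bL_j^{1/2}\bGa^{(k)}_{jl}\bL_l^{1/2}.
\end{align}
Here $\theta_{jl}=\theta_{lj}\ge0$, and the diagonal scales may be positive. We call $\bO_0+\bA^{(k)}$ the standardized precision operator. Its nonzero off-diagonal blocks are the edges of the $k$-th graph. In finite dimension, \eqref{model} is \eqref{informal} with common part $\bL^{-1/2}\bO_0\bL^{-1/2}$. The operators $\bL$ and $\bO_0$ are unknown.

\begin{assumption}\label{ass:1}
There is $M\ge1$ such that $\|\bL_j\|\le1$, $\tr\bL_j\le M$ and $\tr\bL_j^2\ge M/b$ for all $j$. The matrix $\bV=(\theta_{jl}^2)$ belongs to
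\begin{align*}
\mathcal P=\big\{\bV'\in\mathbb R^{p\times p}\text{ symmetric}:\ 0\le V'_{jl}\le\theta_*^2,\ \|\bV'\|_\infty\le\rho\big\},
\end{align*}
where $0<\theta_*^2\le\rho\le b$ and $\sigma:=\theta_*/\sqrt M\le1/2$.
\end{assumption}

This covers $M$-dimensional nodes with $\bL_j=\bI_M$, including scalar nodes. It also covers infinite-dimensional nodes with $\lambda_{jm}=m^{-\beta}$, $\beta>1$, for which $M$ is a constant.

We take the entries of the blocks $\bGa_{jl}^{(k)}$ to be independent, apart from symmetry, and distributed as $\mathcal N(0,1/M)$, with the variance doubled on the main diagonal. In other words, the reference law $\gamma$ of $\bA^{(k)}$ is the centered Gaussian law on symmetric Hilbert--Schmidt operators with
\begin{align}\label{cov}
\e_\gamma A_{xy}A_{zw}=s_{xy}(\delta_{xz}\delta_{yw}+\delta_{xw}\delta_{yz}),\qquad s_{xy}=V_{jl}\lambda_x\lambda_y/M,
\end{align}
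for $x=(j,m)$ and $y=(l,m')$. A Gaussian perturbation can destroy positive definiteness, so a rare event has to be removed.

\begin{assumption}\label{ass:2}
There is a closed convex set $\cC\ni\mathbf 0$ with $\gamma(\cC)\ge1-\sigma^3$ such that $b^{-1}\bI\preceq\bO_0+\bA\preceq b\bI$ for all $\bA\in\cC$. The operators $\bA^{(1)},\ldots,\bA^{(K)}$ are independent with law $\gamma(\,\cdot\mid\cC)$.
\end{assumption}

This assumption allows deviations whose operator norm is of order one. For a symmetric matrix with independent centered Gaussian entries, the expected norm is at most a universal constant times $r_0+\max_i r_i\sqrt{\log i}$, where $r_0^2$ is the largest row sum of the variances and $r_1\ge r_2\ge\cdots$ are the row maxima of the standard deviations \citep[Theorem 1.1]{lhy}. In our case $r_0^2\le2\rho$ and $r_i^2\le2\sigma^2\min(1,pM/i)$. By Gaussian concentration, the ball $\{\|\bA\|\le r\}$ has measure at least $1-\sigma^3$ when $r$ is a universal multiple of $\sqrt\rho+\sigma\sqrt{\log(pM/\sigma)}$. This ball can serve as $\cC$ for every $\bO_0$ with spectrum in $[b^{-1}+r,\,b-r]$.

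\subsection{An Analysis of Variance for Graphs}

Let $\bS$ and $\bG$ belong to a generic subpopulation, and put $\bar\bS=\e\bS$ and $\bar\bG=\e\bG$. Define the $p\times p$ matrices
\begin{align*}
B_{jl}=\frac{\|\bar\bS_{jl}\|_F^2}{M},\qquad W_{jl}=\frac{\e\|\bS_{jl}-\bar\bS_{jl}\|_F^2}{M},\qquad U_{jl}=\frac{\cov(\tr\bS_{jj},\tr\bS_{ll})}{M},
\end{align*}
and set $\bT=\bB+\bW$ and $\bD=\bW-\bU/2$.

All of these are moments of two subjects $\mathbf g$ and $\mathbf g'$. The mean of $\langle g_j,g_j'\rangle\langle g_l,g_l'\rangle/M$ is $B_{jl}$ if the subjects come from different subpopulations, and $T_{jl}$ if they come from the same one. In the latter case, $U_{jl}=\cov(\|g_j\|^2,\|g_l'\|^2)/M$.

\begin{theorem}\label{thm:identity}
Under Assumptions~\ref{ass:1} and~\ref{ass:2},
\begin{align}\label{identity}
\|\bD-\bB\bV\bT\|_{\max}\le C\theta_*^2\sigma .
\end{align}
In addition, $\|(\bar\bG^{-1})_{jl}-\bO_{0,jl}\|\le C\sigma^2$ for all $j\ne l$.
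\end{theorem}

The second statement is a form of the matrix Dyson equation. It says that the precision operator of the merged population has nearly the off-diagonal blocks of the common part, so these blocks do not show which edges vary. The first statement gives a linear equation for $\bV$ in which $\bO_0$ does not appear. Its error is smaller than the signal $\theta_*^2$ by a factor of order $\sigma$, uniformly in $p$.

The correction $\bU/2$ is what makes \eqref{identity} valid for small $M$. As an illustration, take scalar nodes and let only the pair $(1,2)$ vary, with a small scale $\theta$. To first order,
\begin{align*}
\Sigma_{jl}-\bar\Sigma_{jl}=-\theta\,\Gamma_{12}(\bar\Sigma_{j1}\bar\Sigma_{2l}+\bar\Sigma_{j2}\bar\Sigma_{1l}).
\end{align*}
On squaring, the two square terms give $\bB\bV\bB$. The cross term is $2\theta^2w_jw_l$, where $w_j=\bar\Sigma_{j1}\bar\Sigma_{j2}$, and it is of the same order as the signal. It cancels in $\bD$ because $U_{jl}=4\theta^2w_jw_l$ to the same order.

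\section{Sample-Level Implementation}\label{sec:impl}

\subsection{Moment Estimation}

Divide each subpopulation into two parts of $\lfloor n/2\rfloor$ subjects. Let $\hat\bS^{(k,h)}$ be the average of $\mathbf g\otimes\mathbf g$ over part $h\in\{1,2\}$ of subpopulation $k$. For $i\le L=\lfloor K/2\rfloor$, put $\bZ^{(i,h)}=\hat\bS^{(2i-1,h)}-\hat\bS^{(2i,h)}$. The following estimators are unbiased:
\begin{gather*}
\hat B_{jl}=\frac1{LM}\sum_{i=1}^L\big\langle\hat\bS_{jl}^{(2i-1,1)},\hat\bS_{jl}^{(2i,2)}\big\rangle_F,\qquad
\hat W_{jl}=\frac1{2LM}\sum_{i=1}^L\big\langle\bZ_{jl}^{(i,1)},\bZ_{jl}^{(i,2)}\big\rangle_F,\\
\hat U_{jl}=\frac1{2LM}\sum_{i=1}^L\tr\bZ_{jj}^{(i,1)}\,\tr\bZ_{ll}^{(i,2)}.
\end{gather*}
Set $\hat\bT=\hat\bB+\hat\bW$. Set $\hat\bD=\hat\bW-\hat\bU/2$ if $K\ge\log p$, and $\hat\bD=\hat\bW$ otherwise; in the second case $\bU$ is no larger than the noise level.

These statistics depend only on inner products between curves recorded at the same node. No eigenfunction is estimated and no expansion is truncated.

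\subsection{The Linear Program}

Given a threshold $\tau>0$, obtain $\tilde\bB$ and $\tilde\bT$ from $\hat\bB$ and $\hat\bT$ by setting to zero all entries that are at most $\tau$. We define $\hat\bV$ as any solution of
\begin{equation}\label{lp}
\begin{split}
&\text{minimize}\quad\textstyle\sum_{j,l}V'_{jl}\\
&\text{subject to}\quad\bV'\in\mathcal P,\quad\|\hat\bD-\tilde\bB\bV'\tilde\bT\|_{\max}\le C_0\tau,
\end{split}
\end{equation}
where $C_0$ is the constant in Theorem~\ref{thm:upper}. This program has $O(p^2)$ variables and constraints, whatever the values of $K$, $n$ and $M$.

\section{Asymptotics}\label{sec:asym}

The bounds in this section hold in finite samples, so all the parameters except $b$ may vary together. Define
\begin{align*}
\varepsilon=\Big(\frac1n+\sigma^2\Big)\sqrt{\frac{\log p}{K}},\qquad\eta=\varepsilon+\theta_*^2\sigma .
\end{align*}

\begin{condition}\label{cond}
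$K\ge2$, $n\ge2$, $p\ge3$, $\theta_*^2\log p\le M$ and $\varepsilon\le\theta_*^2$.
\end{condition}

The last requirement only excludes the case in which the noise level exceeds every entry of $\bV$.

\begin{theorem}\label{thm:upper}
There are constants $C_0$ and $C$, depending only on $b$, with the following property. Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} and Condition~\ref{cond} hold, and $\tau\ge C_0\eta$. Then, with probability at least $1-3p^{-2}$, the program \eqref{lp} is feasible and every solution satisfies:
\begin{enumerate}
\item $\|\hat\bV-\bV\|_F\le C|\cS|^{1/2}\tau$;
\item $\|\hat\bV-\bV\|_{\max}\le C\rho^{3/4}\tau^{1/4}$;
\item $\|\hat\bV-\bV\|_{\max}\le C\|\bB^{-1}\|_\infty\|\bT^{-1}\|_\infty\,\tau$.
\end{enumerate}
\end{theorem}

Nothing is assumed about $\bO_0$ beyond the spectral bound, and $|\cS|$ does not enter the sample size requirement. For selection, we obtain the following.

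\begin{corollary}\label{cor}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} hold, $K,n\ge2$, $p\ge3$ and $\theta_*^2\max(n,\log p)\le M$. Suppose the nonzero entries of $\bV$ are at least $\kappa=\theta_*^2/a$ for some $a\ge1$, and
\begin{align*}
\psi:=\sqrt{\frac{\log p}{Kn^2\kappa^2}}+\sigma\le\frac12 .
\end{align*}
Take $\tau=C_0\eta$ and $\hat\cS=\{(j,l):\hat V_{jl}>\kappa/2\}$. Then, with probability at least $1-3p^{-2}$, we have $|\hat\cS\,\triangle\,\cS|\le C\psi^2|\cS|$, and $\hat\cS=\cS$ in each of the following cases:
\begin{enumerate}
\item $\rho\le d\theta_*^2$ and $\psi\le c/d^3$;
\item $\bL_j=\bI_M$ for all $j$, $b<1+\sqrt2$ and $\psi\le c$.
\end{enumerate}
Here $c$ and $C$ depend only on $a$ and $b$.
\end{corollary}

If each row of $\bV$ has at most $d$ nonzero entries, we may always take $\rho\le d\theta_*^2$. Note that $d$ bounds the degree of the varying edges only. The graphs themselves may be complete. In the second case the degree is not restricted at all.

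Two extreme designs are worth mentioning. With two subjects per subpopulation, $K$ of order $\kappa^{-2}\log p$ is enough, even for scalar nodes. With two subpopulations and $M$ large, $n$ of order $\kappa^{-1}\sqrt{\log p}$ is enough, which may be much smaller than the dimension of a single node.

We next show that $Kn^2\kappa^2$ must be of order $\log p$.

\begin{theorem}\label{thm:lower}
Let $p\ge64$, and let $M\geq 1$ and $1\le m\le p/4$ be integers. There is $c>0$, depending only on $b$, with the following property. Suppose
\begin{align*}
0<\kappa\le c,\qquad\kappa(n+\log p)\le cM,\qquad Kn^2\kappa^2\le c\log p .
\end{align*}
Consider the models that satisfy Assumptions~\ref{ass:1} and~\ref{ass:2} with $\bL_j=\bI_M$ and $\theta_*^2=\rho=\kappa$, and in which $\bV/\kappa$ is the adjacency matrix of a matching with $m$ edges. Over these models, all estimators $\hat\cS$ and $\hat\bV$ satisfy
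\begin{align*}
\sup P(\hat\cS\ne\cS)\ge\frac12,\qquad\sup\e|\hat\cS\,\triangle\,\cS|\ge\frac{|\cS|}4,\qquad\sup\e\|\hat\bV-\bV\|_F^2\ge\frac{|\cS|\kappa^2}{16}.
\end{align*}
\end{theorem}

Our last result shows that a logarithmic sample size is impossible with fixed deviations, even when they have degree one.

\begin{theorem}\label{thm:fixed}
Let the nodes be scalar, $K\ge2$ and $0<\theta\le1/2$. Consider all deterministic precision matrices of the form $\bO_0+(-1)^k\bA$, $k=1,\ldots,K$, with spectra in $[1/4,4]$, where $\bA$ is supported on a matching and its nonzero entries have absolute values in $[\theta/4,2\theta]$. There is a universal $c>0$ such that, if $Kn\le c\sqrt p$, then for every test of $A_{12}=0$ against $A_{12}\ne0$ the two worst-case error probabilities sum to at least $1/2$.
\end{theorem}

\section{Discussion}\label{sec:disc}

We have treated the shared factors in the parameterization of \citet{ml} as variance components. When the deviations are independent and Gaussian, a comparison of pairs of subjects within and between subpopulations locates the varying edges. The common precision operator is never estimated and need not be sparse. In the regime of Corollary~\ref{cor} and Theorem~\ref{thm:lower}, the information about these edges is measured by the number of pairs within subpopulations.

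The results have three limitations. First, the bound contains the term $\theta_*^2\sigma$, which does not decrease with the sample size. It does not prevent exact selection when $\sigma$ is small and the scales are comparable, but we do not prove that $\hat\bV$ is consistent at fixed $\sigma$. Second, optimality is established only when $n\theta_*^2$ is small compared with $M$. When the degree is unbounded and the second case of Corollary~\ref{cor} does not apply, the optimal sample size gives almost complete recovery, and we do not know whether it gives exact recovery in general. Third, the proof of the identity uses that the deviations are Gaussian and isotropic. Theorem~\ref{thm:fixed} shows that some assumption on them is needed, but a weaker one may suffice. The choice of the tuning constants in practice, and the numerical performance of the method, remain to be studied.

\appendix

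\section{Proving Theorem~\ref{thm:identity}}

Let $\bs=(s_{xy})$ be as in \eqref{cov}, and let $\bX=\bG-\bar\bG$. By Assumption~\ref{ass:1},
\begin{align}\label{srow}
s_{xy}\le\sigma^2,\qquad\sum_ys_{xy}\le b,\qquad\sum_ys_{xy}^2\le b\sigma^2 .
\end{align}
For a bounded symmetric operator $\bY$, define
\begin{align*}
\cR[\bY]=\e_\gamma(\bA\bY\bA)=\diag\Big(\sum_ws_{zw}Y_{ww}\Big)_z+\bs\circ\bY,
\end{align*}
where $\circ$ is the Hadamard product. The Schur test gives $\|\cR[\bY]\|\le2b\|\bY\|$. In this appendix, $O(t)$ denotes a number or an operator of norm at most $Ct$.

\begin{lemma}[Concentration]\label{lem:conc}
If $f:\cC^K\to\mathbb R$ is $\ell$-Lipschitz for the Hilbert--Schmidt norm, then $\e\exp\{t(f-\e f)\}\le\exp(\sigma^2\ell^2t^2)$ for all $t$. Hence $\|f-\e f\|_{L^q}\le C\sigma\ell\sqrt q$ for $q\ge2$.
\end{lemma}
\begin{proof}
The covariance operator of $\gamma^{\otimes K}$ has norm at most $2\sigma^2$. By the Bakry--\'Emery criterion, conditioning a Gaussian law on a convex set preserves its logarithmic Sobolev inequality, and the claim follows by Herbst's argument \citep[Chapter 5]{ledoux}. In infinite dimension, extend $f$ to a Lipschitz function on the whole space. The argument applies to a finite intersection of half-spaces, which involves finitely many Gaussian coordinates. Then let such intersections decrease to $\cC^K$.
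\end{proof}

Since $\bG-\bG'=\bG(\bA'-\bA)\bG'$, the map $\bA\mapsto\bG$ is $b^2$-Lipschitz on $\cC$. Therefore, for every fixed trace class operator $\bH$,
\begin{align}\label{poincare}
\var\{\tr(\bH\bG)\}\le C\sigma^2\|\bH\|_F^2 .
\end{align}

\begin{lemma}[Control of the remainder]\label{lem:rem}
For every fixed unit vector $u$, $\e\|\cR[\bX]u\|^2\le C\sigma^4$.
\end{lemma}
\begin{proof}
The $z$-th coordinate of $\cR[\bX]u$ is $u_z\sum_ws_{zw}X_{ww}+\sum_ws_{zw}u_wX_{zw}$. By \eqref{poincare}, its second moment is at most $C\sigma^2\sum_ws_{zw}^2(u_z^2+u_w^2)$. Sum over $z$ and use \eqref{srow}.
\end{proof}

\begin{lemma}[Integration by parts]\label{lem:ibp}
Let either $F=1$ and $\bH=\mathbf 0$, or $F=X_{x'y'}$ and $H_{zw}=G_{zx'}G_{wy'}+G_{zy'}G_{wx'}$ for some indices $x',y'$. Then
\begin{align*}
\e(F\bA\bG)=-\e(F\,\cR[\bG]\bG)-\e\{(\bs\circ\bH)\bG\}+O(\sigma^3).
\end{align*}
\end{lemma}
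\begin{proof}
Let $\chi\in[0,1]$ be a $C$-Lipschitz function of the bottom of the spectrum of $\bO_0+\bA$, equal to one above $1/(2b)$ and to zero below $1/(3b)$. Fix unit vectors $u$ and $v$. The derivative of $\bG$ in a direction $\bA'$ is $-\bG\bA'\bG$. Gaussian integration by parts in each coordinate, with the covariance \eqref{cov}, gives
\begin{align*}
\e_\gamma\big[\chi\,\big\langle u,\{F\bA\bG+F\,\cR[\bG]\bG+(\bs\circ\bH)\bG\}v\big\rangle\big]=\e_\gamma J,
\end{align*}
where $J$ collects the terms in which $\chi$ is differentiated. Thus $J=0$ on $\cC$, and $|J|\le C\sum_{z,w}s_{zw}|u_z||(\bG v)_w|\le C$. All the series converge absolutely by \eqref{srow}.

On the support of $\chi$ we have $\|\bG\|\le3b$ and $\bA\bG=\bI-\bO_0\bG$. The integrand on the left is therefore also bounded by $C$. Since $\gamma(\cC^c)\le\sigma^3$, its integral over $\cC$, where $\chi=1$, is $O(\sigma^3)$. Divide by $\gamma(\cC)\ge7/8$ and take the supremum over $u$ and $v$.
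\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Let $\bN=\bO_0-\cR[\bar\bG]$. Multiply $\bO_0\bG+\bA\bG=\bI$ by $F$, take expectations, and use Lemma~\ref{lem:ibp} together with $\cR[\bG]=\cR[\bar\bG]+\cR[\bX]$. This gives
\begin{align}\label{master}
\bN\,\e(F\bG)=(\e F)\bI+\e(F\,\cR[\bX]\bG)+\e\{(\bs\circ\bH)\bG\}+O(\sigma^3).
\end{align}
The operator $\cR[\bX]$ is symmetric, so Lemma~\ref{lem:rem} and the Cauchy--Schwarz inequality give $\|\e(F\,\cR[\bX]\bG)\|\le C\sigma^2\|F\|_{L^2}$.

First take $F=1$. Then $\bN\bar\bG=\bI+O(\sigma^2)$. Consequently $\bar\bG\bN=\bI+O(\sigma^2)$ and $\bar\bG^{-1}=\bN+O(\sigma^2)$. For $j\ne l$, the $(j,l)$-th block of $\cR[\bar\bG]$ is $(V_{jl}/M)\bL_j\bar\bG_{jl}\bL_l=O(\sigma^2)$. This proves the second statement of the theorem.

Now take $F=X_{x'y'}$. Then $\e F=0$, $\|F\|_{L^2}\le C\sigma$ and $\e(F\bG)=O(\sigma)$. Multiply \eqref{master} on the left by $\bar\bG$ and read off the $(x,y)$-th entry:
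\begin{align*}
\cov(G_{xy},G_{x'y'})=\e\sum_{z,w}\bar G_{xz}\,s_{zw}\,(G_{zx'}G_{wy'}+G_{zy'}G_{wx'})\,G_{wy}+O(\sigma^3).
\end{align*}
With $\Xi=\e\sum_{z,w}\bar G_{xz}G_{zy}\,s_{zw}\,G_{wx}G_{wy}$, two special cases of this formula are
\begin{align*}
\var(G_{xy})&=\e\sum_{z}\bar G_{xz}G_{zx}h_z+\Xi+O(\sigma^3),\qquad h_z=\sum_ws_{zw}G_{wy}^2,\\
\cov(G_{xx},G_{yy})&=2\,\Xi+O(\sigma^3).
\end{align*}
Because $s_{zw}\le\sigma^2$, the function $h_z$ is $C\sigma^2$-Lipschitz. By Lemma~\ref{lem:conc}, its standard deviation is at most $C\sigma^3$. Hence
\begin{align*}
\Big|\sum_z\bar G_{xz}\cov(G_{zx},h_z)\Big|\le C\sigma^3\Big(\sum_z\bar G_{xz}^2\Big)^{1/2}\Big(\sum_z\e G_{zx}^2\Big)^{1/2}\le C\sigma^3 .
\end{align*}
Eliminating $\Xi$, we obtain
\begin{align*}
\var(G_{xy})-\tfrac12\cov(G_{xx},G_{yy})=\sum_{z,w}\bar G_{xz}^2\,s_{zw}\,\e G_{wy}^2+O(\sigma^3).
\end{align*}
Multiply by $\lambda_x\lambda_y/M$, and sum over the indices $x$ of node $j$ and $y$ of node $l$. The left side becomes $D_{jl}$, and by \eqref{cov} the main term becomes $(\bB\bV\bT)_{jl}$. The weights sum to at most $M$, so the error is at most $CM\sigma^3=C\theta_*^2\sigma$.
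\end{proof}

\section{Norm inequalities}

\begin{lemma}\label{lem:norms}
The matrices $\bB$ and $\bT$ are symmetric and have nonnegative entries. Their row sums are at most $b^2$ and their eigenvalues are at least $b^{-3}$. If $\bL_j=\bI_M$ for all $j$ and $b<1+\sqrt2$, then $\|\bB^{-1}\|_\infty$ and $\|\bT^{-1}\|_\infty$ are at most $b^2/(2-\beta)$, where $\beta=(b+b^{-1})^2/4<2$.
\end{lemma}
\begin{proof}
For any symmetric $\bG$ with spectrum in $[b^{-1},b]$, let $Q_{jl}=\|\bL_j^{1/2}\bG_{jl}\bL_l^{1/2}\|_F^2/M$. The matrix $\bB$ has this form, and $\bT$ is an average of such matrices. With $x$ ranging over the indices of node $j$,
\begin{align*}
\sum_lQ_{jl}\le M^{-1}\sum_x\lambda_x(\bG^2)_{xx}\le b^2 .
\end{align*}
For $u\in\mathbb R^p$ and $\bJ=\diag(u_1\bL_1,\ldots,u_p\bL_p)$,
\begin{align*}
u^\intercal\bQ u=M^{-1}\|\bG^{1/2}\bJ\bG^{1/2}\|_F^2\ge M^{-1}b^{-2}\|\bJ\|_F^2\ge b^{-3}\|u\|_2^2 .
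\end{align*}
Finally, $\bG^2\preceq(b+b^{-1})\bG-\bI$ implies $(\bG^2)_{xx}\le\beta G_{xx}^2$. When $\bL=\bI$, this gives $\sum_lQ_{jl}\le\beta Q_{jj}$, so that $Q_{jj}-\sum_{l\ne j}Q_{jl}\ge(2-\beta)b^{-2}$. This inequality is preserved by averaging. Looking at the largest coordinate of $u$, it implies $\|\bQ u\|_\infty\ge(2-\beta)b^{-2}\|u\|_\infty$.
\end{proof}

We also use the following known inequalities, in which $q\ge2$, $C$ is universal, and $\xi$ is an array of independent standard normal variables.
\begin{enumerate}
\item[(I1)] For trace class $\bH$, $\|\xi^\intercal\bH\xi-\tr\bH\|_{L^q}\le C(\sqrt q\|\bH\|_F+q\|\bH\|)$. This is the Hanson--Wright inequality \citep[Chapter 6]{vershynin}.
\item[(I2)] If $\xi$ has $m$ columns, then $\|\bF\xi\|\le C\{\|\bF\|_F+\|\bF\|(\sqrt m+\sqrt t)\}$ with probability at least $1-e^{-t}$. This is Chevet's inequality combined with Gaussian concentration \citep[Chapter 8]{vershynin}.
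\item[(I3)] For locally Lipschitz $f$, $\|f(\xi)-\e f(\xi)\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla f(\xi)\|_2\big\|_{L^q}$ \citep{pisier}.
\item[(I4)] For i.i.d.\ variables, $\|\sum_{i\le L}(Y_i-\e Y_i)\|_{L^q}\le C\sup_{2\le t\le q}(q/t)(L/q)^{1/t}\|Y_1\|_{L^t}$. This follows from \citet[Corollary 2]{latala} by symmetrization.
\end{enumerate}

\section{Proving Theorem~\ref{thm:upper}}

Put $\nu^2=1/n+\sigma^2$, $q=4\log p$, $q'=q+\log K$ and $\delta=\nu\sqrt{\log p/(KM)}$. Condition~\ref{cond} gives $q\le4K\min(n\theta_*^2,M)^2$ and $q\le4M/\theta_*^2$. It follows that
\begin{align}\label{side}
q\le CK\min(n,M)^2,\qquad qq'\le CKnM^2,\qquad qq'^2\le CKn^2M^2 .
\end{align}
For the last two bounds, multiply the preceding inequalities when $\log K\le q$, and use $\log^3K\le CK$ otherwise. We also have
\begin{align}\label{delta}
\delta^2\le C\varepsilon,\qquad\delta\theta_*=\nu\sigma\sqrt{\log p/K}\le\varepsilon .
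\end{align}

\begin{lemma}[Control of the noise]\label{lem:noise}
With probability at least $1-3p^{-2}$, for all $j$ and $l$,
\begin{align*}
|\hat D_{jl}-D_{jl}|\le C\varepsilon,\qquad|\hat B_{jl}-B_{jl}|\le C(\varepsilon+\delta B_{jl}^{1/2}),\qquad|\hat T_{jl}-T_{jl}|\le C(\varepsilon+\delta T_{jl}^{1/2}).
\end{align*}
\end{lemma}
\begin{proof}
Fix $j$ and $l$. For a list $\bH=(\bH_1,\ldots,\bH_L)$ of operators, write $|\bH|_2^2=\sum_i\|\bH_i\|_F^2$ and $|\bH|_\infty=\max_i\|\bH_i\|$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $|\cdot|_2$. Let $k_i=2i-1$ for all $i$, or $k_i=2i$ for all $i$. For $h\in\{1,2\}$, define the lists of random effects and of sampling errors by
\begin{align*}
\bR_i=\bS_{jl}^{(k_i)}-\bar\bS_{jl},\qquad\bE_i=\hat\bS_{jl}^{(k_i,h)}-\bS_{jl}^{(k_i)} .
\end{align*}

\emph{Random effects.} The list $\bR$ is a $C$-Lipschitz function of the $\bA^{(k)}$, and $|\bR|_\infty\le C$. Applying \eqref{poincare} to each entry gives $\e|\bR|_2^2\le CK\sigma^2M^2$. By Lemma~\ref{lem:conc} and $q\le CKM^2$, for every fixed $\bH$,
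\begin{equation}\label{Rb}
\begin{gathered}
\|\langle\bR,\bH\rangle\|_{L^q}\le C\sigma\sqrt q\,|\bH|_2,\qquad\big\||\bR|_2\big\|_{L^q}\le C\sigma M\sqrt K,\\
\big\||\bR|_2^2-\e|\bR|_2^2\big\|_{L^q}\le C\sigma^2M\sqrt{Kq}.
\end{gathered}
\end{equation}

\emph{Sampling errors.} Condition on all the $\bA^{(k)}$, and let $m=\lfloor n/2\rfloor$. In one part of one subpopulation, the curves at node $j$ are the columns of $\bY_j=\bF_j\xi$. Here $\xi$ has $m$ columns, and $\bF_j$ is the $j$-th block row of $\bL^{1/2}\bG^{1/2}$, so $\|\bF_j\|^2\le b$ and $\|\bF_j\|_F^2\le bM$. The sample cross-covariance is $\bY_j\bY_l^\intercal/m$. By (I1),
\begin{align}\label{Eb1}
\|\langle\bE,\bH\rangle\|_{L^q}\le C\sqrt{q/n}\,|\bH|_2+C(q/n)|\bH|_\infty .
\end{align}
Let $Y_*$ be the largest of the norms $\|\bY_j\|$ and $\|\bY_l\|$ over the $L$ subpopulations. By (I2) and a union bound, $\|Y_*^2\|_{L^q}\le C(M+n+q')$. Since $|\bE|_\infty\le b+Y_*^2/m$, the bounds \eqref{side} give
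\begin{align}\label{Eb2}
\frac qn\big\|1+|\bE|_\infty\big\|_{L^q}\le C\Big(\frac qn+\frac{qM}{n^2}+\frac{qq'}{n^2}\Big)\le\frac{CM\sqrt{Kq}}{n}.
\end{align}
Next, $\e\|\bE_i\|_F^2\le\e(\|g_j\|^2\|g_l\|^2)/m\le CM^2/n$. The gradient of $|\bE|_2$ with respect to all the arrays $\xi$ has norm at most $CY_*/n$. By (I3) and \eqref{side},
\begin{align}\label{Eb3}
\big\||\bE|_2\big\|_{L^q}\le CM\sqrt{K/n}+C\sqrt{q(M+n+q')}/n\le CM\sqrt{K/n}.
\end{align}
The same arguments give \eqref{Rb}--\eqref{Eb3} for the difference between the odd and the even lists.

\emph{The estimator $\hat\bW$.} Let $\bR$, $\bE$ and $\bE'$ now denote these differences, where $\bE$ and $\bE'$ correspond to $h=1$ and $h=2$. Then
\begin{align*}
2LM(\hat W_{jl}-W_{jl})=(|\bR|_2^2-\e|\bR|_2^2)+\langle\bE',\bR\rangle+\langle\bE,\bR+\bE'\rangle .
\end{align*}
The lists $\bE$ and $\bE'$ are independent given the $\bA^{(k)}$. Apply \eqref{Eb1} conditionally to the last two terms, and then use \eqref{Rb}, \eqref{Eb2} and \eqref{Eb3}. The $L^q$ norm of the right side is at most $C\nu^2M\sqrt{Kq}$. Hence $\|\hat W_{jl}-W_{jl}\|_{L^q}\le C\varepsilon$.

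\emph{The estimator $\hat\bB$.} Let $\bQ_i=\hat\bS_{jl}^{(2i-1,1)}-\bar\bS_{jl}$, $\bQ_i'=\hat\bS_{jl}^{(2i,2)}-\bar\bS_{jl}$ and $\bH_i=\bar\bS_{jl}$. Then
\begin{align*}
LM(\hat B_{jl}-B_{jl})=\langle\bQ',\bH\rangle+\langle\bQ,\bH+\bQ'\rangle .
\end{align*}
The lists $\bQ$ and $\bQ'$ are independent, and each is the sum of a list of random effects and a list of sampling errors. Also $|\bH|_2^2=LMB_{jl}$ and $|\bH|_\infty\le b$. By \eqref{Rb}--\eqref{Eb3}, the $L^q$ norm of the right side is at most $C\nu(qKMB_{jl})^{1/2}+C\nu^2M\sqrt{Kq}$. Hence $\|\hat B_{jl}-B_{jl}\|_{L^q}\le C(\varepsilon+\delta B_{jl}^{1/2})$.

\emph{The correction.} By \eqref{poincare}, $|U_{jl}|\le C\sigma^2$, which is at most $C\varepsilon$ if $K<\log p$. Suppose that $K\ge\log p$. By Lemma~\ref{lem:conc} and (I1), $\|\tr\bZ_{jj}^{(i,h)}\|_{L^t}\le C(\nu\sqrt{Mt}+t/n)$ for $t\ge2$. The products summed in $\hat U_{jl}$ are therefore i.i.d.\ with $L^t$ norm at most $C(\nu^2Mt+t^2/n^2)$. For $r=K/q\ge1/4$ and $t\ge2$, we have $r^{1/t}\le2\sqrt r$ and $tr^{1/t}\le et+2\sqrt r$; for the latter, treat $r\le e^t$ and $r>e^t$ separately. By (I4) and \eqref{side},
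\begin{align*}
2LM\|\hat U_{jl}-U_{jl}\|_{L^q}\le C\nu^2M\sqrt{Kq}+C(q^2+\sqrt{Kq})/n^2\le C\nu^2M\sqrt{Kq}.
\end{align*}

By Markov's inequality, a random variable exceeds $e$ times its $L^q$ norm with probability at most $p^{-4}$. A union bound over at most $3p^2$ statistics, together with $B_{jl}\le T_{jl}$, completes the proof.
\end{proof}

The next lemma is where the bounded row sums take the place of sparsity.

\begin{lemma}\label{lem:sandwich}
There are constants $C_1\ge1$ and $C_2$ such that, on the event of Lemma~\ref{lem:noise} and for $\tau\ge C_1\varepsilon$,
\begin{align*}
\|\tilde\bB\bV'\tilde\bT-\bB\bV'\bT\|_{\max}\le C_2\tau\quad\text{for all }\bV'\in\mathcal P .
\end{align*}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:noise} and \eqref{delta}, $|\hat B_{jl}-B_{jl}|\le B_{jl}/2+C\varepsilon\le(B_{jl}+\tau)/2$ if $C_1$ is large enough. If $\hat B_{jl}>\tau$, this implies $\hat B_{jl}\le3B_{jl}$. If $\hat B_{jl}\le\tau$, it implies $B_{jl}\le3\tau$. In both cases,
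\begin{align*}
0\le\tilde B_{jl}\le3B_{jl},\qquad|\tilde B_{jl}-B_{jl}|\le C(\tau+\delta B_{jl}^{1/2}).
\end{align*}
The same holds for $\tilde\bT$. Write the difference in the lemma as $(\tilde\bB-\bB)\bV'\tilde\bT+\bB\bV'(\tilde\bT-\bT)$. By Lemma~\ref{lem:norms}, each column $w$ of $\bV'\tilde\bT$ has $\|w\|_1\le C$ and $\|w\|_\infty\le C\theta_*^2$, so $\|w\|_2\le C\theta_*$. Therefore, by \eqref{delta},
\begin{align*}
\sum_i|\tilde B_{ji}-B_{ji}|\,w_i\le C\tau\|w\|_1+C\delta\Big(\sum_iB_{ji}\Big)^{1/2}\|w\|_2\le C(\tau+\delta\theta_*)\le C\tau .
\end{align*}
The second product is bounded in the same way, using the rows of $\bB\bV'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:noise}. If $\tau\ge C_1\eta$, then Theorem~\ref{thm:identity} and Lemmas~\ref{lem:noise} and~\ref{lem:sandwich} give $\|\hat\bD-\tilde\bB\bV\tilde\bT\|_{\max}\le C_3\tau$ for some constant $C_3$. Take $C_0=\max(C_1,C_3)$. Then $\bV$ is feasible for \eqref{lp}. Let $\bDe=\hat\bV-\bV$. Since $\hat\bV$ is also feasible, Lemma~\ref{lem:sandwich} yields
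\begin{align}\label{basic}
\|\bB\bDe\bT\|_{\max}\le C\tau .
\end{align}
Part 3 follows from $\bDe=\bB^{-1}(\bB\bDe\bT)\bT^{-1}$ and the symmetry of $\bT$.

For part 1, the optimality of $\hat\bV$ gives $\sum_{\cS^c}|\Delta_{jl}|\le\sum_{\cS}|\Delta_{jl}|$. By Lemma~\ref{lem:norms} and \eqref{basic},
\begin{align*}
b^{-6}\|\bDe\|_F^2\le\|\bB^{1/2}\bDe\bT^{1/2}\|_F^2=\langle\bDe,\bB\bDe\bT\rangle_F\le C\tau\sum_{j,l}|\Delta_{jl}|\le C\tau|\cS|^{1/2}\|\bDe\|_F .
\end{align*}

For part 2, Lemma~\ref{lem:norms} gives $\|u\|_\infty^2\le b^3u^\intercal\bB u\le b^3\|u\|_1\|\bB u\|_\infty$ for every vector $u$, and likewise for $\bT$. The columns of $\bDe\bT$ have $\ell_1$ norm at most $2b^2\rho$, so \eqref{basic} implies $\|\bDe\bT\|_{\max}\le C(\rho\tau)^{1/2}$. The rows of $\bDe$ have $\ell_1$ norm at most $2\rho$. Applying the inequality for $\bT$ to them, we get $\|\bDe\|_{\max}^2\le C\rho(\rho\tau)^{1/2}$.
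\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $\sigma^2\le1/n$, we have $\varepsilon\le2\kappa\psi\le\theta_*^2$. Thus Condition~\ref{cond} holds and $\tau\le C\kappa\psi$. Each pair in $\hat\cS\,\triangle\,\cS$ contributes at least $\kappa^2/4$ to $\|\hat\bV-\bV\|_F^2$, so part 1 of Theorem~\ref{thm:upper} gives the first claim. In the first case, part 2 bounds $\|\hat\bV-\bV\|_{\max}$ by $C\kappa(d^3\psi)^{1/4}$. In the second case, part 3 and Lemma~\ref{lem:norms} bound it by $C\kappa\psi$. Both bounds are below $\kappa/2$ when $c$ is small.
\end{proof}

\section{Proving Theorems~\ref{thm:lower} and~\ref{thm:fixed}}

Let $\ell_{\bDe}$ be the density of $\mathcal N(\mathbf 0,\bI+\bDe)$ with respect to the standard normal law, and let $\e_0$ denote expectation under the latter. For symmetric matrices with $\|\bDe\|,\|\bDe'\|<1$, a Gaussian integral gives
\begin{align}\label{chi}
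\e_0(\ell_{\bDe}\ell_{\bDe'})=\det(\bI-\bDe\bDe')^{-1/2}.
\end{align}

We first study a single varying edge, with $\sigma^2=\kappa/M$. Fix $r\le1/10$ such that $[1-2r,1+2r]\subset[b^{-1},b]$. Let $\bGa$ be an $M\times M$ matrix of independent $\mathcal N(0,1/M)$ entries, and let
\begin{align*}
\bA=\sqrt\kappa\begin{pmatrix}\mathbf 0&\bGa\\ \bGa^\intercal&\mathbf 0\end{pmatrix},\quad\text{conditioned on }\|\bA\|\le r .
\end{align*}
The law of $\bA$ is invariant under separate orthogonal transformations of the two nodes, and under exchanging them. Hence $\e(\omega\bI+\bA)^{-1}$ is a multiple of $\bI$. By continuity, it equals $\bI$ for some $\omega\in[1-r,1+r]$. For this $\omega$, let $\bDe=(\omega\bI+\bA)^{-1}-\bI$. Then $\e\bDe=\mathbf 0$, $\|\bDe\|\le1/4$, and $\bDe$ is a $C$-Lipschitz function of $\bA$.

\begin{lemma}\label{lem:kl}
Let $P_n$ be the law of $n$ subjects drawn from $\mathcal N(\mathbf 0,\bI+\bDe)$ with the same random $\bDe$, and let $P_n^0$ be the law of $n$ standard normal subjects. If $\kappa\le c$ and $n\kappa\le cM$, then $\mathrm{KL}(P_n\,\|\,P_n^0)\le Cn^2\kappa^2$.
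\end{lemma}
\begin{proof}
Let $\bDe'$ be an independent copy of $\bDe$, and let $F=-\log\det(\bI-\bDe\bDe')$. By \eqref{chi} and Jensen's inequality, the divergence is at most $\log\e\exp(nF/2)$. We bound the mean of $F$ through the case $n=1$, and then we bound its fluctuation.

\emph{The mean.} Let $\ell=\e\,\ell_{\bDe}$. The generating function of the Hermite coefficients of $\ell$ is
\begin{align*}
\e\exp(z^\intercal\bDe z/2)=\sum_{t\ge0}\varphi_t(z),\qquad\varphi_t(z)=\frac{\e(z^\intercal\bDe z/2)^t}{t!} .
\end{align*}
Parseval's identity, in the form given by \citet{bargmann}, reads $\e_0\ell^2=\sum_t\e|\varphi_t(\zeta)|^2$, where $\zeta=(\zeta_1,\zeta_2)$ is standard complex normal in $\mathbb C^M\times\mathbb C^M$. We have $\varphi_0=1$ and $\varphi_1=0$.

Let $\bDe_\circ$ be the $2\times2$ submatrix of $\bDe$ at the first coordinates of the two nodes. For real $z=(z_1,z_2)$, invariance gives $\varphi_t(z)=\e(w^\intercal\bDe_\circ w/2)^t/t!$, where $w_i^2=z_i^\intercal z_i$. Changing the sign of one node shows that the right side is a polynomial in $w_1^2$ and $w_2^2$. The formula therefore extends to complex $z$, and
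\begin{align*}
|\varphi_t(z)|\le\frac{\e\|\bDe_\circ\|^t}{t!}\Big(\frac{|z_1^\intercal z_1|+|z_2^\intercal z_2|}{2}\Big)^t .
\end{align*}
We have $\e|\zeta_1^\intercal\zeta_1|^{2t}=4^t\,t!\,(M/2)_t$, where $(\cdot)_t$ is the rising factorial. This follows by comparing Parseval's identity with \eqref{chi} for a multiple of $\bI_M$. Consequently,
\begin{align*}
\e|\varphi_t(\zeta)|^2\le4^t\,(\e\|\bDe_\circ\|^t)^2\,(M/2)_t/t! .
\end{align*}
By Lemma~\ref{lem:conc}, $(\e\|\bDe_\circ\|^t)^2\le(C\sigma^2t)^t$. For $2\le t\le M$, the right side above is thus at most $(C\sigma^2M)^t=(C\kappa)^t$. For $t>M$, use instead $(\e\|\bDe_\circ\|^t)^2\le C\sigma^416^{-t}$ and $(M/2)_t/t!\le2^{M/2+t}\le2^{3t/2}$. These terms sum to at most $C\sigma^4\le C\kappa^2$. Hence $\e\exp(F/2)=\e_0\ell^2\le1+C\kappa^2$, and Jensen's inequality gives $\e F\le C\kappa^2$.

\emph{The fluctuation.} If a law satisfies $\mathrm{Ent}(f^2)\le2v\,\e\|\nabla f\|_2^2$ for all smooth $f$, then $\e\exp(f-\e f)\le\e\exp(v\|\nabla f\|_2^2)$ \citep[Theorem 2.1]{bg}. As in Lemma~\ref{lem:conc}, this applies to $(\bA,\bA')$ with $v=2\sigma^2$. Since $\|\nabla F\|_2^2\le C(\|\bDe\|_F^2+\|\bDe'\|_F^2)$,
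\begin{align*}
\e\exp\{n(F-\e F)/2\}\le\big\{\e\exp(Cn^2\sigma^2\|\bDe\|_F^2)\big\}^2 .
\end{align*}
The function $\|\bDe\|_F$ is $C$-Lipschitz, and its second moment is at most $C\sigma^2M^2$. By Lemma~\ref{lem:conc}, $\e\exp(t\|\bDe\|_F^2)\le\exp(Ct\sigma^2M^2)$ whenever $t\ge0$ and $t\sigma^2$ is small. Since $n\sigma^2\le c$, we may take $t=Cn^2\sigma^2$, and the last display is at most $\exp(Cn^2\kappa^2)$. Combining this with the bound on $\e F$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\pi$ be a uniformly random injection from $\{1,\ldots,m\}$ into the last $\lfloor p/2\rfloor$ nodes. Give the pairs $(j,\pi(j))$ independent copies of the single-edge model, and let all other nodes be independent and standard normal.

The set $\cC$ is the product of the $m$ balls $\{\|\bA\|\le r\}$. Since $P(\|\bGa\|>2+t)\le e^{-Mt^2/2}$, we have $\gamma(\cC^c)\le p\exp\{-r^2/(8\sigma^2)\}$ when $\sqrt\kappa\le r/4$. This is at most $\sigma^3$ when $\sigma^2\log p\le c$. Thus Assumptions~\ref{ass:1} and~\ref{ass:2} hold for every $\pi$.

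Fix $j\le m$ and condition on the other values of $\pi$. Then $\pi(j)$ is uniform on at least $p/4$ nodes. By Lemma~\ref{lem:kl}, each of the corresponding laws of the data has divergence at most $CKn^2\kappa^2$ from the law in which $j$ is unmatched. By Fano's inequality, any estimator of $\pi(j)$ errs with probability at least
\begin{align*}
1-\frac{CKn^2\kappa^2+\log2}{\log(p/4)}\ge\frac12 .
\end{align*}
Therefore each of the first $m$ rows of $\hat\cS$ is wrong with probability at least $1/2$. As $|\cS|=2m$, this proves the first two bounds. The third follows by applying the second to $\{(j,l):\hat V_{jl}>\kappa/2\}$.
\end{proof}

The last proof hides a dependence in a random direction, a standard device for lower bounds in dense regression; see \citet{kv} and the references there.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $m=\lfloor p/2\rfloor-1$. Group the nodes into $y=(g_1,g_2)$ and $m$ further pairs $z_1,\ldots,z_m$. If a node is left over, let it be independent and standard normal. Let $\bR_k$ be the $2\times2$ correlation matrix with correlation $(-1)^k\theta$. In subpopulation $k$, let the $z_i$ be independent $\mathcal N(\mathbf 0,\bR_k)$.

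Under $P_*$, let $y\sim\mathcal N(\mathbf 0,\bI+\bR_k)$ be independent of the $z_i$. Under $P_u$, where $u\in\{\pm m^{-1/2}\}^m$, let $y=\sum_iu_iz_i+\xi$, with $\xi$ independent and standard normal.

Under $P_u$, the conditional law of $y$ does not depend on $k$. The precision matrices thus vary only within the pairs $z_i$, where the entries of $\bA$ have absolute value $\theta/(1-\theta^2)$. In particular $A_{12}=0$. Under $P_*$, we have in addition $|A_{12}|=\theta/(4-\theta^2)$.

Rotating every pair by $45$ degrees splits each subject into two independent vectors, one for each eigenvalue $\mu\in[1/2,3/2]$ of $\bR_k$. In each of them, under $P_u$, the covariance of $(y,\sum_iu_iz_i)$ has determinant $\mu$ and trace $1+2\mu$, and the remaining eigenvalues equal $\mu$. All spectra therefore lie in $[1/4,4]$, under $P_u$ as well as under $P_*$.

After standardizing by the covariance under $P_*$, each of these vectors has covariance $\bI+\bDe_u$ under $P_u$, where
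\begin{align*}
\bDe_u=\alpha\begin{pmatrix}0&u^\intercal\\u&\mathbf 0\end{pmatrix},\qquad\alpha^2=\frac{\mu}{1+\mu}\le\frac35 .
\end{align*}
We have $\det(\bI-\bDe_u\bDe_{u'})^{-1/2}=(1-\alpha^2u^\intercal u')^{-1}\le\exp|u^\intercal u'|$. Let $\bar P$ be the uniform mixture of the $P_u$. By \eqref{chi},
\begin{align*}
1+\chi^2(\bar P\,\|\,P_*)\le\e\exp(2Kn|u^\intercal u'|),
\end{align*}
where $u$ and $u'$ are independent and uniform. The variable $\sqrt m\,u^\intercal u'$ is sub-Gaussian with parameter one, so the right side is at most $2$ if $Kn\le c\sqrt p$. The total variation distance between $\bar P$ and $P_*$ is then at most $1/2$, which proves the theorem.
\end{proof}

\end{document}
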